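# The Price of Sharding: Communication Complexity of the Inexact Muon Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Large models store each weight matrix in shards on many devices, while the Muon optimizer orthogonalizes the matrix as a whole. Gathering the shards is expensive. Orthogonalizing the $p$ shards separately is free, but weakens the iteration bound by a factor $p$. Many recent methods lie between these extremes, and it has been unknown whether a small amount of communication can recover the lost factor. We show that in the worst case it cannot.

We treat orthogonalization as an inexact linear minimization oracle and determine the cost of its precision. An update that captures a fraction $\theta\ge 7/\sqrt p$ of the optimal descent requires the average device to receive $\Omega(\theta^2)$ bits per entry of its shard. A sketching protocol matches this up to a factor $\log p$. The zero-communication value $\theta=1/\sqrt p$ is a sharp threshold: for $n\times n$ matrices and fixed $p\ge2$, any constant-factor improvement costs $\Omega(n^2)$ bits. Finally, in high dimension, no first-order method with bounded iterates and finite-precision gradients beats the iteration complexity of blockwise Muon by more than a constant factor, unless the average device receives a constant fraction of a shard.

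## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. This is steepest descent in the spectral norm (Bernstein and Newhouse, 2024), or equivalently one call to the linear minimization oracle (LMO) of the spectral ball (Pethick et al., 2025). The method is now used to train large language models (Liu et al., 2025).

At that scale a matrix is split across devices. Coordinatewise optimizers are unaffected by the split, but every block of a polar factor depends on all the shards. A growing family of methods therefore replaces the polar factor with something cheaper to communicate. Their design raises a question that, to our knowledge, has remained unanswered:

> *How much must the devices communicate to keep Muon's guarantee, or even to improve on orthogonalizing each shard separately?*

A lower bound for computing the polar factor accurately would not answer this, because the optimizer does not need an accurate polar factor. Shulgin et al. (2025) showed that a possibly infeasible direction within spectral distance $\delta<1$ of it is enough, at a loss of $(1+\delta)/(1-\delta)$ in the rate. Their analysis makes precision a resource to be tuned. We use this idea to define the communication task, and then find how many bits each level of precision costs.

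### 1.1 Contributions

- **The cost of precision.** For $p$ shards of size $n\times k$ with $pk\le n$, quality $\theta\in[7/\sqrt p,\,0.9]$ costs $\theta^2nk$ bits per device, up to a factor $O(\log p)$ (Theorems 1 and 2). The lower bound allows randomization, unlimited computation and any number of rounds.
- **A sharp threshold.** Block orthogonalization has quality $1/\sqrt p$. For square matrices and fixed $p\ge2$, no protocol with $o(n^2)$ communication improves this constant (Theorem 3).
- **A lower bound for whole optimizers.** Methods that communicate little need $\Omega(pL\Delta/\varepsilon^2)$ rounds, even on convex functions, when iterates are bounded and gradients have fixed precision (Theorem 4). The bound covers momentum and error feedback, and blockwise Muon attains it.

### 1.2 Related work

Liu et al. (2025) distribute Muon by gathering each matrix. Dion (Ahn et al., 2025) communicates low-rank factors and uses error feedback. Boreiko et al. (2025) and Khaled et al. (2025) study block orthogonalization. The latter quantify its loss in terms of the number of blocks and add periodic full steps. Muon-LoGo (Shen and Li, 2026) triggers full steps on demand, with a guarantee that recovers the block and full rates at its endpoints. These works analyze particular methods.

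On the negative side, Liu et al. (2026) observe that, for a full-rank matrix, the shardwise polar factors concatenate to the global one exactly when the shards are mutually orthogonal. This concerns one scheme and exact equality. The lower bounds of Ballard et al. (2011) apply to classical linear algebra algorithms with a prescribed arithmetic structure. Bit complexity in distributed optimization was studied by Tsitsiklis and Luo (1987) and Vempala et al. (2020), with the objective or the constraints split among machines. None of these results excludes a cheap approximate spectral LMO.

We borrow two tools. Lemma 1 is a coding form of the selection-bias bound of Russo and Zou (2016). The smoothed maximum of shifted linear functions in Theorem 4 follows Nemirovski (1994) and Guzmán and Nemirovski (2015).

## 2 From Inexact Oracles to Communication Protocols

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms.

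**The sharded update.** Device $i$ holds the block $M_i\in\mathbb R^{n\times k}$ of $M=[M_1\ \cdots\ M_p]$, where $p\ge2$. It must output the block $D_i$ of a direction $D$. Row shards are covered by transposition. Unless stated otherwise we assume $pk\le n$, which includes square matrices. The exact direction $\operatorname{polar}(M)$ maximizes $\langle M,D\rangle$ over $\|D\|\le1$, with value $\|M\|_*$.

**Counting communication.** The devices share a random seed and exchange messages in any pattern. Everything device $i$ receives is recorded in a binary string $\tau_i$, and $D_i$ is a function of $M_i$, the seed and $\tau_i$. A device can tell when its string is complete. Thus, given $M_i$ and the seed, the possible strings form a prefix-free set. We charge only for bits received.

**Measuring precision.** If $\|\hat D-\operatorname{polar}(M)\|\le\delta$, then $\langle M,\hat D\rangle\ge(1-\delta)\|M\|_*$ and $\|\hat D\|\le1+\delta$. The analysis of Shulgin et al. (2025) uses only these two consequences. We require them only on average, which strengthens our lower bounds.

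**Definition 1.** A protocol has *quality* $\theta$ and *cost* $b$ if, for every $M$,
$$\mathbb E\|D\|^2\le1,\qquad \mathbb E\langle M,D\rangle\ge\theta\|M\|_*,\qquad \frac1p\sum_{i=1}^p\mathbb E|\tau_i|\le b .$$

After rescaling, a $\delta$-inexact LMO has quality $(1-\delta)/(1+\delta)$. Block orthogonalization, $D_i=\operatorname{polar}(M_i)/\sqrt p$, has cost $0$ and quality $1/\sqrt p$, because $\|D\|^2\le\sum_i\|D_i\|^2$ and $\sum_i\|M_i\|_*\ge\|M\|_*$.

**Assumption 1.** The objective satisfies $\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|$ for all $X,X'$, and $f(0)-\inf f\le\Delta$.

Apply a protocol to $\nabla f(X^t)$ and set $X^{t+1}=X^t-\gamma D$, starting from $X^1=0$. Smoothness gives
$$\mathbb E f(X^{t+1})\le\mathbb Ef(X^t)-\gamma\theta\,\mathbb E\|\nabla f(X^t)\|_*+L\gamma^2/2 .$$
Summing with $\gamma=\sqrt{2\Delta/(LT)}$, as in Shulgin et al. (2025, Corollary 2), yields
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X^t)\|_*\le\frac1\theta\sqrt{\frac{2L\Delta}{T}}. \tag{1}$$
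Thus $2K/\theta^2$ rounds suffice for accuracy $\varepsilon$, where $K:=L\Delta/\varepsilon^2$.

## 3 Main Theoretical Results

We first treat a single update and then an entire optimization run. Proofs are in the appendices.

### 3.1 A single update

**Theorem 1 (Lower Bound).** *For any $n,k,p$, with $d=\min\{n,pk\}$, every protocol with quality $\theta$ and cost $b$ satisfies*
$$\theta\le\sqrt{\frac{12k}{d}}+\sqrt{\frac{18(b+1)}{nk}} .$$

**Idea of the proof.** We construct a random input $M$ together with a *decoy* $Z$ of much smaller nuclear norm, such that $\mathbb E[Z_i\mid M_i]=M_i$. From the viewpoint of device $i$, the difference $M_i-Z_i$ is noise, and a few received bits cannot make $D_i$ correlate with it. Hence $\langle M,D\rangle$ is close to $\langle Z,D\rangle$, which is at most $\|Z\|_*\|D\|$.

The following protocol matches the bound. Different groups of devices work in mutually orthogonal random subspaces, so their outputs do not interfere.

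**Algorithm 1 (Grouped Sketched Orthogonalization).** Fix $g\in\{1,\dots,p\}$ and put $\ell=\lfloor n/g\rfloor$.

1. Split the devices into $g$ groups of size at most $\lceil p/g\rceil$, each with a leader.
2. From the shared seed, draw a Haar orthogonal $n\times n$ matrix. Let $Q_1,\dots,Q_g\in\mathbb R^{n\times\ell}$ be disjoint blocks of its columns.
3. Device $i$ in group $j$ sends a quantized copy of $Q_j^\top M_i$ to its leader.
4. The leader concatenates these copies, computes the polar factor, and returns the quantized block $\hat P_i$ to device $i$.
5. Device $i$ outputs $Q_j\hat P_i$, rescaled to absorb the quantization error.

**Theorem 2 (Upper Bound).** *With the quantizers of Appendix B.2, Algorithm 1 always has $\|D\|\le1$. Its quality is at least $1/(5\sqrt g)$, and at least $0.9$ when $g=1$. In every execution it uses $O(nk\log p/g)$ bits per device on average, plus one integer exponent per device.*

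The exponent only specifies the scale of a real-valued input. We omit it from now on.

**Corollary 1 (Cost of Precision).** *For $7/\sqrt p\le\theta\le0.9$, the least cost of quality $\theta$ lies between $\theta^2nk/72-1$ and $O(\theta^2nk\log p)$.*

For the lower bound, the first term in Theorem 1 is at most $\theta/2$. For the upper bound, take $g=\max\{1,\lfloor1/(25\theta^2)\rfloor\}$.

Multiplying this cost by the $2K/\theta^2$ rounds in (1) gives order $Knk$, up to the logarithm, at every precision in the range. Lower precision therefore spreads the same traffic over more rounds. Gathering the matrix with probability $\theta^2$ and rescaling, a randomized version of periodic orthogonalization, attains the same trade-off in expectation. Algorithm 1 attains it at every step with a feasible output.

### 3.2 The threshold at block orthogonalization

The constant in Theorem 1 makes it uninformative for small $p$. A different decoy gives the exact threshold.

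**Theorem 3 (Sharp Threshold).** *There is an absolute constant $c>0$ such that, for all $\kappa\in(0,1]$, every protocol of quality $\theta\ge(1+\kappa)/\sqrt p$ has cost*
$$b\ge c\,\kappa^5k^2/p-1 .$$

For square matrices and fixed $p$ and $\kappa$, this is $\Omega(n^2)$ bits, the same order as gathering the matrix. With two devices, quality $0.707$ is free and quality $0.708$ costs $\Omega(n^2)$. Exchanging norms, a few power iterations, or factors of rank $o(n)$ at fixed precision cannot improve the worst case.

### 3.3 Extension to whole optimizers

An optimizer need not produce a good direction at every step. It may correct its errors later, and its gradients carry information between devices. We now allow all of this.

A *sharded method* proceeds in rounds. In round $t$ the devices communicate, and device $i$ chooses $X_i^t$ from the seed, the bits it has received and its own past oracle answers. The prefix-free convention applies at each such choice. It then receives, for free, the block $\hat G_i^t$ of a matrix satisfying
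$$\sum_{i=1}^p\|\hat G_i^t-\nabla_if(X^t)\|_*\le\zeta\varepsilon, \tag{2}$$
where $\zeta\in(0,1/4]$ is the gradient precision. We limit precision because one exact real number passed through the oracle could encode a whole shard.

The method has *budget* $b$ and *radius* $R$ if, whatever the oracle answers, the devices receive at most $pb$ message bits in total and $\|X_i^t\|\le R\Delta/\varepsilon$ for all $i,t$. It *succeeds* once some query has $\|\nabla f(X^t)\|_*\le\varepsilon$.

Consider blockwise Muon started at $0$, with steps $X_i\leftarrow X_i-\frac{\varepsilon}{2Lp}\operatorname{polar}(\hat G_i)$. Until it succeeds, (2) gives $\sum_i\langle\nabla_if,\operatorname{polar}(\hat G_i)\rangle\ge\varepsilon/2$, so each step lowers $f$ by at least $\varepsilon^2/(8Lp)$. It therefore succeeds within $8pK$ steps, with budget $0$ and radius $4$. The same calculation gives $8K$ steps for full Muon.

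**Theorem 4 (Optimality of Blockwise Muon).** *Let $K\ge2600$, $R\ge1$ and $c=10^{-7}$. Suppose that $k$ exceeds a fixed polynomial in $p,K,R$ and $\ln(1/\zeta)$. For every randomized sharded method with radius $R$ and budget $b\le c\,nk/R^2$, there are a convex $f$ satisfying Assumption 1 and a deterministic oracle satisfying (2) such that, with probability at least $0.7$, the method does not succeed within*
$$\left\lfloor \frac{c\,pK}{\ln(1/\zeta)}\right\rfloor$$
*rounds.*

For fixed $\zeta$ and $R\ge4$, the round complexity with $o(nk)$ communication is therefore $\Theta(pK)$.

**Idea of the proof.** The objective decreases along $M$ and increases along a sequence of linear *walls*. Each wall is an unbiased estimate of the decoy built from a few random columns. A low-communication query correlates with the decoy about as much as with $M$, so the next wall cancels its gain. Seeing that wall reveals almost none of the decoy. The walls have nuclear norm $O(1/\sqrt p)$, which lets us space them only $1/p$ apart while keeping the smoothness constant bounded.

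## 4 Conclusion

We determined the communication cost of an inexact spectral LMO on column shards with $pk\le n$, up to a factor $\log p$ in the range of Corollary 1. We also located the exact threshold for subquadratic communication. Block orthogonalization is worst-case optimal among low-communication schemes, both for a single update and for a whole optimizer.

These results do not rule out savings on gradients with special structure, such as low rank. Theorem 4 assumes bounded iterates and finite precision, and its threshold of order $nk$ applies to the whole run. We have not proved that matching the $O(K)$ rounds of full Muon forces every optimizer to use $\Omega(Knk)$ bits per device.

## References

- K. Ahn et al. Dion: Distributed orthonormalized updates. arXiv:2504.05295, 2025.
- G. Ballard, J. Demmel, O. Holtz, O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM J. Matrix Anal. Appl.*, 2011.
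- J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. OPT workshop, 2024.
- V. Boreiko, Z. Bu, S. Zha. Towards understanding of orthogonalization in Muon. 2025.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- A. Khaled, K. Ozkara, T. Yu, M. Hong, Y. Park. MuonBP: Faster Muon via block-periodic orthogonalization. arXiv:2510.16981, 2025.
- J. Liu et al. Muon is scalable for LLM training. arXiv:2502.16982, 2025.
- S. Liu et al. DMuon-2: Scaling matrix optimizers in data parallelism with topology-aware matrix ownership and communication. arXiv:2611.07084, 2026.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
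- T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- J. Shen, X. Li. Muon-LoGo: Local orthogonalization with on-demand global corrections. arXiv:2611.39929, 2026.
- E. Shulgin, S. Alrashed, F. Orabona, P. Richtárik. Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.

## Appendix A Auxiliary Lemmas

A *Gaussian matrix* has independent $N(0,1)$ entries.

**Lemma 1 (Selection by a Short String).** *Let $\mathcal F$ be a $\sigma$-field and $\mathcal T$ an $\mathcal F$-measurable prefix-free set of binary strings. Suppose that $\mathbb E[\exp(\xi_\sigma^2/4s^2)\mid\mathcal F]\le2$ for every $\sigma\in\mathcal T$. Then every random $\tau\in\mathcal T$, however it depends on the $\xi_\sigma$, satisfies*
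$$\mathbb E\,\xi_\tau^2\le3s^2(\mathbb E|\tau|+1).$$

*Proof.* Bound the selected term by the sum of all terms and use Kraft's inequality:
$$\mathbb E\big[2^{-|\tau|}e^{\xi_\tau^2/4s^2}\big]\le\mathbb E\sum_{\sigma\in\mathcal T}2^{-|\sigma|}\,\mathbb E\big[e^{\xi_\sigma^2/4s^2}\mid\mathcal F\big]\le2 .$$
Jensen's inequality gives $\mathbb E\xi_\tau^2/(4s^2)\le(\mathbb E|\tau|+1)\ln2$, and $4\ln2<3$. ∎

The hypothesis holds for conditionally centered Gaussians of variance at most $s^2$.

**Lemma 2.** *An $n\times m$ Gaussian matrix $G$ has $\mathbb E\|G\|_*\ge nm/\sqrt{n+m+1}$.*

*Proof.* Its singular values satisfy $\mathbb E\sum\sigma_j^2=nm$ and $\mathbb E\sum\sigma_j^4=nm(n+m+1)$. Hölder's inequality gives $\mathbb E\sum\sigma_j^2\le(\mathbb E\sum\sigma_j)^{2/3}(\mathbb E\sum\sigma_j^4)^{1/3}$. ∎

**Lemma 3.** *Let $Q\in\mathbb R^{n\times\ell}$ be a Haar orthonormal frame and let $B$ be a fixed matrix with $n$ rows and rank $r\le4\ell$. Then $\mathbb E\|Q^\top B\|_*\ge\frac13\sqrt{\ell/n}\,\|B\|_*$.*

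*Proof.* Let $B=U\Sigma V^\top$ be a compact SVD. Put $\Pi=QQ^\top$, $\mu=\ell/n$ and $Y=U^\top\Pi U/\mu$. Pairing $Q^\top U\Sigma$ with $\operatorname{polar}(Q^\top U)$ gives
$$\|Q^\top B\|_*\ge\sqrt\mu\,\operatorname{tr}(Y^{1/2}\Sigma).$$

The matrix $U^\top\Pi U$ has the law of the leading $r\times r$ block of $\Pi$. We have $\mathbb E\Pi_{11}=\mu$ and $\mathbb E\Pi_{11}^2=\frac{\ell(\ell+2)}{n(n+2)}\le3\mu^2$. The identity $\sum_{j\ne1}\Pi_{1j}^2=\Pi_{11}-\Pi_{11}^2$ gives $\mathbb E\Pi_{12}^2\le\frac{\mu-\mu^2}{n-1}\le\frac\mu n$. Therefore
$$\mathbb EY_{jj}=1,\qquad \mathbb E(Y^2)_{jj}\le3+r/\ell\le7 .$$

For $y\ge0$ we have $\sqrt y\ge y/2-y^2/54$. Indeed, with $x=\sqrt y/3$ this is $x(x-1)^2(x+2)\ge0$. Hence $\mathbb E(Y^{1/2})_{jj}\ge\frac12-\frac7{54}\ge\frac13$. ∎

## Appendix B Proofs for a Single Update

Write $b_i=\mathbb E|\tau_i|$, with the expectation also over the random input, so that $\sum_ib_i\le pb$. Let $D_i^\sigma$ be the output of device $i$ on receiving the string $\sigma$. It is determined by $M_i$ and the seed. Normalized zero matrices are taken to be zero.

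### B.1 Proof of Theorem 1

**1. Input and decoy.** Let $W,G_1,\dots,G_p$ be independent $n\times k$ Gaussian matrices, and set
$$M_i=W+G_i,\qquad Z_i=2W,\qquad H_i=M_i-Z_i=G_i-W. \tag{3}$$
The matrix $H_i$ has independent $N(0,2)$ entries and is independent of $M_i$. Jensen's inequality in $W$ and Lemma 2 give
$$\mathbb E\|M\|_*\ge\frac{npk}{\sqrt{n+pk+1}}\ge\sqrt{npkd/3}. \tag{4}$$

**2. The decoy term.** Since $\|Z\|_*=2\sqrt p\,\|W\|_*\le2\sqrt{pk}\,\|W\|_F$,
$$\mathbb E\langle Z,D\rangle\le\big(\mathbb E\|Z\|_*^2\;\mathbb E\|D\|^2\big)^{1/2}\le2k\sqrt{pn}.$$

**3. The noise term.** Given $M_i$ and the seed, each $\xi_{i,\sigma}=\langle H_i,D_i^\sigma/\|D_i^\sigma\|_F\rangle$ is a centered Gaussian of variance at most $2$. Lemma 1 gives $\mathbb E\xi_{i,\tau_i}^2\le6(b_i+1)$. Also $\mathbb E\|D\|_F^2\le d$. By Cauchy–Schwarz,
$$\mathbb E\sum_i\langle H_i,D_i\rangle\le\sqrt{6dp(b+1)} .$$

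**4. Conclusion.** Adding the two terms,
$$\theta\sqrt{npkd/3}\le\mathbb E\langle M,D\rangle\le2k\sqrt{pn}+\sqrt{6dp(b+1)}.$$
Dividing by $\sqrt{npkd/3}$ proves the theorem. ∎

### B.2 Proof of Theorem 2

**1. Quantizers and cost.** Let $\eta=1/(200p^{3/2})$. The unit ball of any norm on $\mathbb R^{\ell\times k}$ has an $\eta$-net in that norm with at most $(3/\eta)^{\ell k}$ points.

Device $i$ in group $j$ forms $A_i=Q_j^\top M_i$. If $A_i=0$ it sends a flag. Otherwise it sends $e_i=\lceil\log_2\|A_i\|_*\rceil$ and a nuclear-norm net point for $2^{-e_i}A_i$. The leader obtains $\hat A_i$ with
$$\|\hat A_i-A_i\|_*\le2\eta\|A_i\|_*\le2\eta\|M\|_* .$$

A superscript $(j)$ denotes concatenation over group $j$. The leader computes $P^{(j)}=\operatorname{polar}(\hat A^{(j)})$ and returns spectral-norm net points $\hat P_i$ with $\|\hat P_i-P_i\|\le\eta$. The output is $D_i=Q_j\hat P_i/(1+p\eta)$. Each of the two net indices takes $O(\ell k\log p)$ bits, which gives the stated cost.

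**2. Feasibility.** We have $\|\hat P^{(j)}\|\le1+p\eta$. Different groups occupy disjoint columns and have orthogonal ranges. Hence $\|D\|=\max_j\|\hat P^{(j)}\|/(1+p\eta)\le1$.

**3. Quality.** Since $\langle A^{(j)},P^{(j)}\rangle\ge\|A^{(j)}\|_*-2\|\hat A^{(j)}-A^{(j)}\|_*$,
$$(1+p\eta)\langle M,D\rangle\ge\sum_j\|A^{(j)}\|_*-2\sum_i\|\hat A_i-A_i\|_*-\eta\sum_i\|A_i\|_*\ge\sum_j\|A^{(j)}\|_*-5p\eta\|M\|_* .$$
We have $\ell\ge n/(2g)$, so $M^{(j)}$ has rank at most $\lceil p/g\rceil k\le2n/g\le4\ell$. Lemma 3 and the triangle inequality give
$$\mathbb E\sum_j\|A^{(j)}\|_*\ge\frac1{3\sqrt{2g}}\sum_j\|M^{(j)}\|_*\ge\frac{\|M\|_*}{3\sqrt{2g}} .$$
As $5p\eta\le1/(40\sqrt g)$ and $p\eta\le1/200$, the quality is at least $1/(5\sqrt g)$. If $g=1$, then $\|A^{(1)}\|_*=\|M\|_*$ and the quality exceeds $0.9$. ∎

### B.3 Proof of Theorem 3

Below, $C$ denotes absolute constants. If $k<256/\kappa^2$, the claim is trivial for small $c$. Otherwise put
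$$\gamma=\kappa/8,\qquad h=\lfloor\gamma k\rfloor,\qquad r=\lfloor\gamma h\rfloor .$$
Then $h\ge\gamma k/2\ge16$ and $r\ge\gamma h/2$. Our input uses $h$ columns of each shard and is zero elsewhere. We discard the other columns of $D_i$, which does not increase $\|D\|$.

**1. Input and decoy.** Take independent Gaussian matrices $W\in\mathbb R^{n\times r}$ and $G_i\in\mathbb R^{n\times(h-r)}$, and independent Haar matrices $O_i\in SO(h)$. Let $V_i$ consist of the first $r$ columns of $O_i$, and set
$$M_i=[W\ \ G_i]\,O_i^\top,\qquad Z_i=\frac hrWV_i^\top=\frac hrM_iV_iV_i^\top .$$
Given $O_i$, the matrix $M_i$ is Gaussian. So $M_i$ and $O_i$ are independent, and $\mathbb E[Z_i\mid M_i]=M_i$.

Undoing the rotations and deleting the copies of $W$ shows that $\|M\|_*\ge\|[G_1\cdots G_p]\|_*$. Since $p(h-r)+1\le\gamma n$, Lemma 2 gives
$$\mathbb E\|M\|_*\ge\frac{(1-\gamma)ph\sqrt n}{\sqrt{1+\gamma}}\ge(1-2\gamma)ph\sqrt n .$$

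**2. The decoy term.** The rows of $[V_1^\top\cdots V_p^\top]$ are orthogonal and have length $\sqrt p$. Thus $\|Z\|_*=\frac hr\sqrt p\,\|W\|_*$. Since $\mathbb E\|W\|_*^2\le nr^2$, we get $\mathbb E\langle Z,D\rangle\le h\sqrt{pn}$.

**3. The noise term.** We use concentration on $SO(h)$ (Meckes, 2019, Theorem 5.17): if $F$ is $\lambda$-Lipschitz in Frobenius norm and $O$ is Haar, then
$$\Pr\big(|F(O)-\mathbb EF(O)|\ge u\big)\le2\exp\big(-(h-2)u^2/(24\lambda^2)\big).$$

Condition on $M_i$ and the seed. Let $A=M_i^\top D_i^\sigma/(\|M_i\|\|D_i^\sigma\|)$, so that $\|A\|\le1$. The variable
$$\xi_{i,\sigma}=\frac{\langle M_i-Z_i,D_i^\sigma\rangle}{\|M_i\|\|D_i^\sigma\|}=\operatorname{tr}A-\frac hr\operatorname{tr}(V_i^\top AV_i)$$
is centered and is $(2h/\sqrt r)$-Lipschitz in $O_i$. Integrating the tail bound verifies the hypothesis of Lemma 1 with $s^2=Ch/r$. Hence $\mathbb E\xi_{i,\tau_i}^2\le C(h/r)(b_i+1)$.

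Definition 1 holds for every input, so $\mathbb E[\|M_i\|^2\|D_i\|^2]\le\mathbb E\|M_i\|^2\le Cn$, by the standard bound on the norm of a Gaussian matrix. Cauchy–Schwarz gives
$$\mathbb E\langle M-Z,D\rangle\le Cp\sqrt{nh(b+1)/r}.$$

**4. Conclusion.** Dividing by $ph\sqrt n$,
$$(1-2\gamma)\theta\le\frac1{\sqrt p}+C\sqrt{\frac{b+1}{hr}} .$$
Since $(1-\kappa/4)(1+\kappa)\ge1+\kappa/2$, we obtain $b+1\ge\kappa^2hr/(Cp)$. Finally, $hr\ge\gamma^3k^2/8$. ∎

## Appendix C Proof of Theorem 4

**1. Normalization and parameters.** Put $a=K/2600\ge1$ and $\rho=10Ra$. We construct a convex $52$-smooth $f$ with $f(0)-\inf f\le2a$ and an oracle with error at most $\zeta/5$. We show that, with probability at least $0.7$, a method with $\|X_i^t\|\le\rho$ queries only points with $\|\nabla f\|_*\ge1/4$ during its first $T$ rounds. The theorem then follows for the rescaled function
$$X\mapsto\frac{1300\,\varepsilon^2}{L}\,f\Big(\frac{LX}{260\,\varepsilon}\Big).$$

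Set
$$\lambda=\lceil\ln(480/\zeta)\rceil,\qquad T=\lfloor pa/(2\lambda)\rfloor,\qquad J=T\lambda .$$
Since $\lambda\le7\ln(1/\zeta)$, this $T$ is at least the number of rounds claimed. We may assume $T\ge1$. Also set
$$\Lambda=TJ\lceil\log_2(1+40J/\zeta)\rceil,\qquad r=\big\lceil32\rho^2p^2\big(\Lambda+\ln(20TJ)\big)\big\rceil .$$
We require that $k$ exceed an absolute constant and satisfy
$$\frac{Jr}{k}\le\frac1{1000R},\qquad 3\Lambda\le\frac{10^{-7}nk}{R^2}. \tag{5}$$
Both conditions hold once $k$ exceeds a polynomial in $p,K,R,\ln(1/\zeta)$.

**2. The random instance.** Draw $W,G_i,M_i,H_i$ as in (3). For a column index $u\in\{1,\dots,k\}$, let $W^{(u)}$ keep column $u$ of $W$ and be zero elsewhere. Define the $n\times pk$ matrices
$$U=\frac{M}{pk\sqrt n},\qquad Z^{(u)}=\frac{2\,[W^{(u)}\cdots W^{(u)}]}{p\sqrt n},\qquad \bar Z=\frac1k\sum_uZ^{(u)} .$$
For $j=1,\dots,J$, the *wall* $Y_j$ is the average of $Z^{(u)}$ over $r$ uniform indices. All these indices are independent of one another and of everything else. Let $\mathcal C$ be the set of sampled indices, so that $|\mathcal C|\le Jr$.

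Let $\mathcal E$ be the event that every column of $W$ has length at most $2\sqrt n$, that $\|M\|_F\le2\sqrt{npk}$, and that $\|M\|_*\ge pk\sqrt n/2$. As functions of the underlying Gaussians, these three quantities have Lipschitz constants $1$, $\sqrt{p+1}$ and $\sqrt{pk(p+1)}$. Their means are at most $\sqrt n$, at most $\sqrt{2npk}$, and, by (4), at least $pk\sqrt{n/3}$. Gaussian concentration gives $\Pr(\mathcal E)\ge0.9$ once $k$ exceeds an absolute constant. On $\mathcal E$,
$$\tfrac12\le\|U\|_*\le2,\qquad\|U\|_F\le\frac2{\sqrt{pk}},\qquad\|Y_j\|_*\le\frac4{\sqrt p},\qquad\sum_i\|(Y_j)_i\|_*\le4. \tag{6}$$

**3. The objective.** Let
$$q(X)=-\langle U,X\rangle+\frac1p\ln\sum_{j=1}^Je^{p\langle Y_j,X\rangle-j},\qquad f=\psi\circ q .$$
Here $\psi(s)=s$ for $s\ge-a$, and $\psi'(s)=\max\{0,s+a+1\}$ for $s\le-a$. The function $\psi$ is convex and nondecreasing, so $f$ is convex. Since $q(0)<0$ and $\inf\psi=-a-\frac12$, we have $f(0)-\inf f\le2a$.

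With softmax weights $w_j(X)\propto e^{p\langle Y_j,X\rangle-j}$,
$$\nabla q(X)=-U+\sum_jw_j(X)Y_j .$$
Assume $\mathcal E$. Then $\|\nabla q\|_*\le6$, and
$$|\nabla^2q[E,E']|=p\,\big|\operatorname{Cov}_{j\sim w}(\langle Y_j,E\rangle,\langle Y_j,E'\rangle)\big|\le16\|E\|\|E'\| .$$
As $\psi'$ is $1$-Lipschitz with values in $[0,1]$, the function $f$ is $(16+36)$-smooth.

If $q(X)\ge-a$, then $\nabla f(X)=\nabla q(X)$. Deleting the columns indexed by $\mathcal C$ from each shard removes all walls and cannot increase the nuclear norm. By (5) and (6),
$$q(X)\ge-a\quad\Longrightarrow\quad\|\nabla f(X)\|_*\ge\|U\|_*-\sqrt{pJr}\,\|U\|_F\ge\tfrac12-2\sqrt{Jr/k}\ge\tfrac14. \tag{7}$$

**4. The oracle and an auxiliary run.** Let $j^*(X)$ be the least index with $\sum_{j>j^*}w_j(X)\le\zeta/40$. Set $\hat w_j(X)=0$ for $j>j^*$. For $j\le j^*$, obtain $\hat w_j(X)$ by rounding $w_j(X)$ down to a multiple of $\zeta/(40J)$.

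The oracle returns $-U+\sum_j\hat w_j(X)Y_j$ if $q(X)\ge-a$, and $\nabla f(X)$ otherwise. Since $\sum_j|w_j-\hat w_j|\le\zeta/20$, its error on $\mathcal E$ is at most $\zeta/5$ by (6).

In the *auxiliary run*, the answer in round $t$ is always
$$-U+\sum_{j\le t\lambda}\hat w_j(X^t)Y_j .$$
Its *record* is the list of all weights $\hat w_j(X^t)$, which can be written with $\Lambda$ bits. Steps 5 and 6 concern this run.

**5. Walls are revealed slowly.** Fix $t\le T$ and $j>(t-1)\lambda$. Condition on the seed, on Gaussian matrices satisfying $\mathcal E$, and on the first $(t-1)\lambda$ walls. Each possible record now determines a candidate $X$ for the query $X^t$.

For a fixed candidate, $\langle Y_j,X\rangle$ is an average of $r$ independent variables in $[-4\rho,4\rho]$ with mean $\langle\bar Z,X\rangle$. By Hoeffding's inequality, it deviates from this mean by more than $1/p$ with probability at most $2e^{-r/(32\rho^2p^2)}$. Take a union bound over the at most $2^\Lambda$ records and over $t$ and $j$. Given $\mathcal E$, with probability at least $0.9$,
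$$|\langle Y_j-\bar Z,X^t\rangle|\le1/p\qquad\text{for all }t\le T\text{ and }j>(t-1)\lambda. \tag{8}$$

Assume (8), and let $j_t=(t-1)\lambda+1$. Comparing later weights with $w_{j_t}\le1$ gives
$$\sum_{j>t\lambda}w_j(X^t)\le\sum_{j>t\lambda}e^{2-(j-j_t)}\le12e^{-\lambda}\le\zeta/40 .$$
Keeping only the term $j_t$ in the definition of $q$, and using $j_t+1\le J\le pa/2$, we conclude that
$$j^*(X^t)\le t\lambda,\qquad q(X^t)\ge-\langle U-\bar Z,X^t\rangle-a/2. \tag{9}$$

**6. The queries cannot separate the input from the decoy.** Let $t^*$ maximize $|\langle U-\bar Z,X^t\rangle|$ over $t\le T$, and call the maximum $V$. Then
$$V\le\frac1{pk\sqrt n}\sum_i|\langle H_i,X_i^{t^*}\rangle| .$$
Write $H_i=H_i'+H_i''$, where $H_i'$ keeps the columns in $\mathcal C$. Every column of $X_i^{t^*}$ has length at most $\rho$, so
$$\mathbb E|\langle H_i',X_i^{t^*}\rangle|\le\rho Jr\sqrt{2n}.$$

Let $\mathcal F_i$ be generated by the seed, all sampled indices, $M_i$, and the columns of $W$ in $\mathcal C$. Given $\mathcal F_i$, the entries of $H_i''$ outside those columns are independent $N(0,2)$.

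Together with $\mathcal F_i$, the record determines every oracle answer seen by device $i$. Hence $X_i^{t^*}$ is determined by $\mathcal F_i$ and the concatenation of three strings:

- $t^*$, written with $\lceil\log_2T\rceil$ bits;
- the record, written with $\Lambda$ bits;
- the bits received by device $i$ before it chooses $X_i^{t^*}$.

These concatenations form a prefix-free set. Their expected length plus one is at most $b_i+3\Lambda$, where $b_i$ is the expected number of message bits received by device $i$ and $\sum_ib_i\le pb$.

Each fixed concatenation specifies an $\mathcal F_i$-measurable matrix of Frobenius norm at most $\rho\sqrt k$. Lemma 1 with $s^2=2k\rho^2$ gives
$$\mathbb E\langle H_i'',X_i^{t^*}\rangle^2\le6k\rho^2(b_i+3\Lambda).$$
Sum over $i$ and use concavity of the square root, (5), and $b\le10^{-7}nk/R^2$:
$$\mathbb EV\le10Ra\left(\frac{\sqrt2\,Jr}{k}+\sqrt{\frac{6(b+3\Lambda)}{nk}}\right)\le\frac a{20}.$$
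By Markov's inequality, $V\le a/2$ with probability at least $0.9$.

**7. Conclusion.** With probability at least $0.7$, the events $\mathcal E$, (8) and $V\le a/2$ all hold. Then (9) gives $q(X^t)\ge-a$ and $j^*(X^t)\le t\lambda$ for every $t\le T$. Each auxiliary answer therefore equals the oracle's answer, and by induction the two runs coincide. By (7), every query has $\|\nabla f(X^t)\|_*\ge1/4$.

The instance is independent of the method's seed. Some fixed instance in $\mathcal E$ therefore makes the method fail with probability at least $0.7$. ∎
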